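# Bilinear Strong-Weak Bilevel Problems: The Set of Cooperation Indices That Admit a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** Aboussoror, Adly and Saissi gave a condition on two one-level problems under which a strong-weak bilevel problem has a solution. In the partial cooperation model, it yields a solution for every cooperation index in $[0,1]$. We study how far this can be improved for bilinear objectives on compact convex sets. Let $E$ be the set of indices that admit a solution. For finite games in mixed strategies, membership in $E$ is decidable in polynomial time. However, $E$ can follow the truth table of any Boolean circuit, and deciding whether $E=[0,1]$ is strongly coNP-complete. For polytopes given by inequalities, this question is $\Pi_2^p$-complete. In $m\times n$ games with $m\ge2$ fixed, the largest number of components of $E$ is $\Theta(n^{\lfloor m/2\rfloor})$. For compact convex follower sets in $\mathbb R^3$, $E$ can be any analytic subset of $[0,1]$ containing $1$, and the property $E=[0,1]$ is $\boldsymbol\Pi^1_2$ but not $\boldsymbol\Sigma^1_2$.

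**Keywords** Bilevel optimization · Partial cooperation · Existence of solutions · Computational complexity · Analytic sets

**Mathematics Subject Classification** Primary: 91A65 · 90C31; Secondary: 68Q17 · 52B05 · 03E15

## 1 Introduction

Let $A$ and $B$ be nonempty compact convex subsets of Euclidean spaces. A leader chooses $x\in A$ and has cost $\Phi$. A follower chooses $z\in B$ and has cost $f$. Both costs are assumed *bilinear*, by which we mean affine in each of $x$ and $z$. For a cooperation index $\alpha\in[0,1]$, we study the strong-weak problem

$$(S_\alpha):\qquad \min_{x\in A}\ \inf_{y\in\mathcal M(x)}\ \sup_{z\in\mathcal M(x)}\ \big[\alpha\Phi(x,y)+(1-\alpha)\Phi(x,z)\big],$$

where $\mathcal M(x)$ is the set of minimizers of $f(x,\cdot)$ on $B$. The model goes back to Aboussoror and Loridan [2]. The indices $0$ and $1$ give the weak and the strong Stackelberg problem.

Denote by $o(x)$ and $p(x)$ the minimum and the maximum of $\Phi(x,\cdot)$ on $\mathcal M(x)$, and put

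$$u_\alpha=\alpha o+(1-\alpha)p,\qquad V(\alpha)=\inf_A u_\alpha,\qquad E=\{\alpha\in[0,1]: (S_\alpha)\text{ has a solution}\}.$$

We call $E$ the *solvability set*. It contains $1$, because $o$ is lower semicontinuous.

For $\alpha<1$, the main hypothesis (3.3) of Aboussoror, Adly and Saissi [1] takes the following form.

**(C)** For every $x\in A$, the set $\mathcal M(x)$ contains a maximizer of $\Phi(x,\cdot)$ on $B$.

The index does not appear in (C), so Theorem 3 of [1] gives $E=[0,1]$. Those authors stress that their hypothesis involves one-level problems only, and they show by an example that it is not necessary. One may therefore hope for a condition of similar simplicity that is also necessary. One may also expect that more cooperation never destroys existence, so that it would suffice to examine $\alpha=0$. A small game refutes the second expectation.

*Example 1* An *$m\times n$ game* is the case where $A\subset\mathbb R^m$ and $B\subset\mathbb R^n$ are the simplices of mixed strategies. Take $m=n=3$ and the cost matrices

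$$\Phi=\begin{pmatrix}3&3&4\\1&4&5\\0&6&7\end{pmatrix},\qquad f=\begin{pmatrix}0&0&1\\0&0&0\\0&0&1\end{pmatrix}.$$

Then $u_\alpha(x)=3x_1+(4-3\alpha)x_2+(6-6\alpha)x_3$, except at $x=(0,1,0)$, where $1-\alpha$ must be added. Hence $E=[0,\frac13]\cup[\frac23,1]$. Both extreme problems have a solution, but $(S_{1/2})$ has none.

Our results show how much further this behaviour goes.

1. For every Boolean circuit there is a game of polynomial size whose solvability set consists of $1$ and the dyadic intervals accepted by the circuit (Theorem 1).
2. In games with rational data, (C) can be tested in polynomial time, whereas its consequence $E=[0,1]$ is strongly coNP-complete. For polytopes given by inequalities, $E=[0,1]$ is $\Pi_2^p$-complete (Theorem 2).
3. For fixed $m\ge2$, the largest number of components of $E$ in an $m\times n$ game has order exactly $n^{\lfloor m/2\rfloor}$ (Theorem 3).
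4. With $A=[0,1]$, two fixed objectives and a variable set $B\subset\mathbb R^3$, the solvability sets are exactly the analytic subsets of $[0,1]$ containing $1$. Here (C) is a closed condition on $B$, but no Borel condition, and not even a $\boldsymbol\Sigma^1_2$ condition, is equivalent to $E=[0,1]$ (Theorem 4).

Let us place these results among earlier ones. Existence for linear strong-weak problems is treated in [18], and the hardness of computing their solutions in [12]. For finite games, the values $V(0)$ and $V(1)$ are obtained from best response regions in [6, 16], and generic games are studied in [5, 16]. Bolte, Le, Pauwels and Vaiter [4] realize semicontinuous functions as marginal functions of smooth bilevel problems, and prove $\Sigma_2^p$-hardness for polynomial ones. We know of no earlier description of the possible sets $E$, and of no bound on their complexity. The tools that we borrow are credited where they are used.

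Section 2 gives the structure of $E$ and algorithmic upper bounds for polytopes. Section 3 proves the matching lower bounds and counts the components. Section 4 treats general convex sets.

## 2 The Polyhedral Case: Basic Results

In this section $A$ and $B$ are polytopes. Let $z^1,\dots,z^n$ be the vertices of $B$, called *actions*, and put $a_j=\Phi(\cdot,z^j)$ and $b_j=f(\cdot,z^j)$. Let $I(x)$ be the set of indices $j$ minimizing $b_j(x)$. Then

$$u_\alpha(x)=\min_{j\in I(x)}\ \max_{l\in I(x)}\ \big[\alpha a_j(x)+(1-\alpha)a_l(x)\big].\tag{1}$$

Put $X_j=\{x\in A:j\in I(x)\}$. A nonnegative affine function on a convex set vanishes identically if it vanishes at a relative interior point. Hence, for every nonempty convex $Q\subset X_j$,

$$I(x)=\{l:Q\subset X_l\}\qquad\text{for all }x\in\operatorname{ri}Q.\tag{2}$$

Let $\mathcal G$ be the family of distinct nonempty sets $X_j$. For $G\in\mathcal G$, put

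$$D_G=\{l:G\subset X_l\},\qquad o_G=\min_{l\in D_G}a_l,\qquad p_G=\max_{l\in D_G}a_l,$$

and let $R_G=\{(x,h):x\in G,\ h\ge p_G(x)\}$. Finally, let $\Lambda$ be the finite set of pairs $(o_G(x),h)$, where $G\in\mathcal G$ and $(x,h)$ is a vertex of $R_G$.

The next formula adapts the region-by-region method of [6, 16].

**Proposition 1** *We have*

$$V(\alpha)=\min_{j:\,X_j\ne\emptyset}\ \min_{x\in X_j}\big[\alpha a_j(x)+(1-\alpha)p_{X_j}(x)\big]=\min_{(r,h)\in\Lambda}\big[\alpha r+(1-\alpha)h\big].\tag{3}$$

*Thus $[0,1]$ splits into at most $|\Lambda|$ closed intervals, called pieces, on which $V$ is affine. The set $E$ is a union of pieces and endpoints of pieces. In particular, it is closed and has at most $|\Lambda|+1$ components.*

*Proof* Given $x$, choose $j\in I(x)$ with $a_j(x)=o(x)$. Since $D_{X_j}\subset I(x)$, the middle term of (3) is at most $u_\alpha(x)$. So it is at most $V(\alpha)$.

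Each inner minimum is a linear program over $R_{X_j}$ and is attained at a vertex. As $o_{X_j}\le a_j$, the last term is at most the middle one.

By (2), every element of $\Lambda$ is a limit of pairs $(o(x),p(x))$ with $x\in\operatorname{ri}G$. So $V(\alpha)$ is at most the last term, and (3) follows.

Suppose that $x$ solves $(S_{\alpha_0})$, where $\alpha_0$ is interior to a piece. On this piece, $\alpha\mapsto u_\alpha(x)-V(\alpha)$ is affine and nonnegative, and it vanishes at $\alpha_0$. It therefore vanishes on the whole piece. □

*Remark 1* Conversely, every finite union of closed intervals and points of $[0,1]$ that contains $1$ is the solvability set of a game. Choose a strictly decreasing, concave, piecewise affine function whose breakpoints are the endpoints lying in $(0,1)$. Build a game as in Example 1, with one row for each affine piece. For each isolated point, add a row given by a nonincreasing supporting line that touches the graph only there. In the third column of $f$, put $0$ for the unwanted pieces and $1$ for the other rows.

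*Remark 2* Suppose that every nonempty $X_j$ contains a point with $I(x)=\{j\}$. Then $V$ is constant by (3); compare [16]. For $\alpha<1$, solvability then means that $o(x)=p(x)=V$ for some $x$, so $E$ is $\{1\}$ or $[0,1]$. The examples below must therefore contain ties that the leader cannot break, which is the situation in which the cooperation index affects the value.

For algorithmic statements all data are rational, and we use two input formats.

- (2.1) $A$ is given by inequalities and $B$ by its list of vertices. This includes finite games.
- (2.2) Both $A$ and $B$ are given by inequalities.

**Proposition 2** *In format* (2.1), *one can decide in polynomial time whether* (C) *holds, and whether a given rational $\alpha$ belongs to $E$.*

*Proof* The sets $D_G$ and the number $V(\alpha)$ are found by linear programming.

Condition (C) says that $p\ge a_l$ on $A$ for all $l$. We have $p\ge p_G$ on $G$, with equality on $\operatorname{ri}G$. So (C) holds if and only if $\min_G(p_G-a_l)\ge0$ for all $G$ and $l$. These minima are linear programs.

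By (1), a point $x$ solves $(S_\alpha)$ if and only if, for some $j$, we have $x\in X_j$ and

$$x\in X_l\ \Longrightarrow\ \alpha a_j(x)+(1-\alpha)a_l(x)\le V(\alpha)\qquad(l=1,\dots,n).\tag{4}$$

We handle (4) by the propagation used for Horn linear constraints [9]. Start from $Q=X_j$. As long as $Q\neq\emptyset$ and some unused $l$ satisfies $Q\subset X_l$, intersect $Q$ with the $l$-th inequality of (4). No point of $X_j$ satisfying (4) is lost, and the process stops after at most $n$ steps. If the final $Q$ is nonempty, then every point of $\operatorname{ri}Q$ satisfies (4), by (2). It remains to try each $j$. □

**Proposition 3** *In format* (2.1), *the property $E=[0,1]$ is in* coNP *and the property $E\ne\{1\}$ is in* NP. *In format* (2.2), *the property $E=[0,1]$ is in $\Pi_2^p$.*

*Proof* In both formats, the polyhedra $G$, $R_G$ and $Q$ above are defined by inequalities that each have polynomial encoding length. They may be exponentially many in format (2.2). In either case, the vertices have polynomial length [14, Theorem 10.2]. So does a suitable relative interior point of $G$ or $Q$, namely the average of a maximal affinely independent set of vertices. Consequently the endpoints of the pieces have polynomial length. For rational $\alpha$, so do $V(\alpha)$ and, when $\alpha\in E$, some solution of $(S_\alpha)$.

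If $E\ne[0,1]$, then the midpoint of some piece is outside $E$. If $E\ne\{1\}$, then some endpoint other than $1$ is in $E$. With Proposition 2, this settles format (2.1).

In format (2.2), $u_\alpha(x)$ is computed by three linear programs. The inequality $V(\alpha)<c$ has a witness $x$ of polynomial length: take a vertex attaining the last minimum in (3), and move by an exponentially small step towards the relative interior point of $G$. With an NP oracle, we can therefore compute $V(\alpha)$ by bisection and rational reconstruction. One more query decides whether it is attained. Guessing the midpoint of a piece shows that $E\ne[0,1]$ is in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$. □

## 3 The Polyhedral Case: Lower Bounds

### 3.1 Solvability Sets Prescribed by Circuits

Let $C$ be a Boolean circuit with $k\ge1$ inputs, read as the binary digits of an integer $w\in\{0,\dots,2^k-1\}$. Put

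$$J_w=[w2^{-k},(w+1)2^{-k}],\qquad E_C=\bigcup_{C(w)=1}J_w.$$

We first construct a linear program whose optimal solutions read off the digits of $\alpha$. We use a Klee–Minty cube [11], the relation between squares and iterated tent maps (see [17]), and the simulation of gates by linear inequalities (see [8]). The idea of hiding a hard problem along an exponentially long path of linear programming solutions appears in [7].

**Lemma 1** *From $C$ one can construct in polynomial time a polytope $P=\{\xi:e_l(\xi)\ge0,\ l=1,\dots,L\}\subset[0,1]^N$ and linear forms $o^*,p^*,g$. The coefficients of $e_l,o^*,p^*,g$ are integers bounded by an absolute constant. With $\ell_\alpha=\alpha o^*+(1-\alpha)p^*$, the following hold for all $\alpha\in[0,1]$.*

i) *We have $o^*\le p^*$ and $g\ge0$ on $\mathbb R^N_+$, and $g>0$ on a dense subset of $P$.*

ii) *The form $\ell_\alpha$ has a minimizer on $P$ with $g>0$ if and only if $\alpha\in E_C$.*

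iii) *For $\xi\in\mathbb R_+^N$ and $\nu=\max\{0,-e_1(\xi),\dots,-e_L(\xi)\}$, we have $\ell_\alpha(\xi)\ge\min_P\ell_\alpha-10\nu$.*

*Proof* **The cube.** Put $t_0=\frac12$, and define $K\subset\mathbb R^k$ by

$$\lambda_i:=t_i-\tfrac12t_{i-1}\ge0,\qquad \mu_i:=1-\tfrac12t_{i-1}-t_i\ge0\qquad(i=1,\dots,k).$$

By induction, $2^{-i-1}\le t_i\le1-2^{-i-1}$ on $K$. Hence $\lambda_i+\mu_i=1-t_{i-1}\ge2^{-k}$, and at most one constraint of each pair is active. The vertices of $K$ are therefore the points $t(\beta)$, $\beta\in\{0,1\}^k$, where $\lambda_i=0$ if $\beta_i=0$ and $\mu_i=0$ if $\beta_i=1$. Along an edge, one constraint stays active in all pairs but one.

At $t(\beta)$ we have $t_i=(2w_i+1)2^{-i-1}$. Here $w_0=0$, and $w_i$ equals $w_{i-1}$ if $\beta_i=0$ and $2^i-1-w_{i-1}$ if $\beta_i=1$. So $\beta\mapsto w(\beta):=w_k$ is a bijection onto $\{0,\dots,2^k-1\}$, computed by a circuit with $O(k^2)$ gates. The number $t_k(\beta)$ is the midpoint of $J_{w(\beta)}$.

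Put $q_0=\frac14$ and

$$q_i=\lambda_i+\tfrac14q_{i-1}.\tag{5}$$

At a vertex, $t_i(1-t_i)=\frac12t_{i-1}(1-\frac12t_{i-1})$, that is, $t_i^2=\lambda_i+\frac14t_{i-1}^2$. Thus $q_i=t_i^2$ at every vertex, and the affine function $q_k-2\alpha t_k$ takes there the value $(t_k-\alpha)^2-\alpha^2$. Its optimal vertices on $K$ are those with $\alpha\in J_{w(\beta)}$. There are one or two of them, so its optimal face is a vertex or an edge.

**The polytope.** All variables are constrained to $[0,1]$. We take $t_1,\dots,t_k$ and $q_1,\dots,q_k$, subject to $t\in K$ and (5). We add variables $s_i$ with

$$2^{-k}s_i\le\lambda_i,\qquad 2^{-k}(1-s_i)\le\mu_i.\tag{6}$$

Each factor $2^{-k}$ is produced by a chain of $k$ auxiliary variables, each half of the preceding one. By (6), $\lambda_i=0$ forces $s_i=0$ and $\mu_i=0$ forces $s_i=1$. The choice $s=\beta$ is feasible at $t(\beta)$.

Write $\widetilde C(\beta)=C(w(\beta))$ as a circuit of NAND gates. Represent a gate with inputs $r,r'$ by a variable $\gamma$ with

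$$\gamma\ge1-r,\qquad\gamma\ge1-r',\qquad\gamma\le2-r-r'.$$

For Boolean inputs, the only feasible $\gamma\in[0,1]$ is the correct output.

We use $2k+1$ copies of $\widetilde C$. The first has input $s$ and output $c$. For each $i$, two more have input $s$ with $s_i$ replaced by the constant $0$ or $1$. Their outputs are $c_{i0}$ and $c_{i1}$, and we impose

$$c\le c_{i0}+c_{i1}\qquad(i=1,\dots,k).\tag{7}$$

A last variable $\eta\in[0,1]$ is subject to no other constraint. We obtain the $e_l$ by writing each equation as two inequalities and multiplying all inequalities by $16$. Set

$$o^*=q_k-2t_k+\eta,\qquad p^*=q_k+\eta,\qquad g=c+\eta.$$

Then $\ell_\alpha=q_k-2\alpha t_k+\eta$. Property i) holds, since $\eta$ can always be made positive.

**Proof of ii).** Above each vertex $t(\beta)$, the polytope $P$ has a point with $\eta=0$, and $c=\widetilde C(\beta)$ there. Hence the minimizers of $\ell_\alpha$ are the points of $P$ with $\eta=0$ and $t$ in the optimal face of $K$. If $\alpha\in E_C$, then one of them has $g=1$.

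Suppose that $\alpha\notin E_C$. If the optimal face is a vertex, then $c=0$ at every minimizer. If it is an edge, then all bits but one, say $s_i$, are forced along it. So $c_{i0}$ and $c_{i1}$ are the values of $\widetilde C$ at the two endpoints. Both are zero, and (7) gives $c=0$ again.

**Proof of iii).** Put $t'_0=\frac12$, and let $t'_i$ be the point of $[\frac12t'_{i-1},1-\frac12t'_{i-1}]$ nearest to $t_i$. Then $t'\in K$ and $|t_i-t_i'|\le\nu+\frac12|t_{i-1}-t'_{i-1}|$, so $|t_i-t'_i|\le2\nu$. Define $q'$ from $t'$ by (5). Then $|q_i-q_i'|\le4\nu+\frac14|q_{i-1}-q'_{i-1}|$, so $|q_i-q'_i|\le6\nu$. As $\eta\ge0$, we get

$$\ell_\alpha(\xi)\ge q'_k-2\alpha t'_k-10\nu\ge\min_P\ell_\alpha-10\nu.\qquad\square$$

**Theorem 1** *Given a circuit $C$, one can construct in polynomial time a problem with $E=E_C\cup\{1\}$, in each of the following forms:*

i) *$A$ is a polytope given by inequalities, and the follower has three actions;*

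ii) *a finite game whose entries are integers bounded by a polynomial in the size of $C$.*

*Proof* i) Take $A=P$, let $B$ be a triangle, and set

$$(b_1,b_2,b_3)=(0,0,g),\qquad(a_1,a_2,a_3)=(o^*,p^*,p^*+1).$$

Then

$$u_\alpha=\ell_\alpha+(1-\alpha)\mathbf 1_{\{g=0\}}\quad\text{on }P.\tag{8}$$

By Lemma 1 i), $V(\alpha)=\min_P\ell_\alpha$. For $\alpha<1$, Lemma 1 ii) shows that this value is attained if and only if $\alpha\in E_C$.

ii) Take for $A$ the simplex with vertices $0$ and $N$ times the unit vectors of $\mathbb R^N$. It contains $P$. Keep the three actions above. For each $l$, add an action with follower cost $e_l$ and leader cost $p^*-11e_l$, and let $B$ be the simplex on all these actions.

On $P$, a new action is optimal only if $e_l=0$, and its leader cost is then $p^*$. So (8) still holds. At $\xi\in A\setminus P$, the optimal actions are the new ones with $e_l(\xi)=-\nu<0$. By Lemma 1,

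$$u_\alpha(\xi)=p^*(\xi)+11\nu\ge\ell_\alpha(\xi)+11\nu>\min_P\ell_\alpha.$$

Hence $E$ is unchanged. The entries of the game are the values of the costs at the vertices of $A$, which are integers of absolute value $O(N)$. □

For example, the circuit that returns the last digit of $w$ gives a game of size polynomial in $k$ in which $E$ has $2^{k-1}$ components.

**Theorem 2**

i) *For finite games, deciding whether $E=[0,1]$ is strongly* coNP*-complete, even among games for which $(S_0)$ and $(S_1)$ both have solutions. Deciding whether $(S_\alpha)$ has a solution for some $\alpha<1$ is strongly* NP*-complete.*

ii) *In format* (2.2), *deciding whether $E=[0,1]$ is $\Pi_2^p$-complete, even when $B$ is the product of a triangle and a cube.*

*Proof* The upper bounds are given by Proposition 3.

i) In Theorem 1 ii), $E=[0,1]$ if and only if $C$ is a tautology, and $E\ne\{1\}$ if and only if $C$ is satisfiable. The tautology problem remains coNP-hard for circuits with $C(0)=1$, and for these $0\in E$.

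ii) Let $C(w,v)$ have $r$ further inputs $v$. Deciding whether for every $w$ there is a $v$ with $C(w,v)=1$ is $\Pi^p_2$-complete [15]. In the construction of $P$, add variables $v\in[0,1]^r$ and feed them to every copy of the circuit. In Theorem 1 i), give the follower further variables $z'\in[0,1]^r$. Add $\sum_iz_i'(1-2v_i)$ to $f$, and add $\sum_i[v_i+z_i'(1-2v_i)]$ to $\Phi$. Formula (8) becomes

$$u_\alpha=\ell_\alpha+\sum_{i=1}^r\min\{v_i,1-v_i\}+(1-\alpha)\mathbf 1_{\{g=0\}}.$$

The infimum is still $\min_P\ell_\alpha$, as one sees by taking $v$ Boolean and $\eta\downarrow0$. Let $\alpha$ be interior to $J_w$. A point of $P$ is then a solution exactly when it lies above the unique optimal vertex of $K$, has $\eta=0$, has Boolean $v$, and has $c=C(w,v)=1$. Since $E$ is closed, $E=[0,1]$ if and only if every $w$ admits such a $v$. □

*Remark 3* Suppose that $\mathrm{NP}\ne\mathrm{coNP}$. Consider any sufficient condition for $E=[0,1]$ that can be certified in polynomial time, as (C) can. By Theorem 2, it fails for infinitely many finite games with $E=[0,1]$. The obstacle comes from varying $\alpha$, since Proposition 2 gives an exact test for each single index.

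### 3.2 The Number of Components

Let $\kappa(m,n)$ be the largest number of components of $E$ over all real $m\times n$ games. We fix $m\ge2$, and all implied constants depend on $m$ only. Write $\Delta$ for the leader's simplex, which has dimension $m-1$. We use two known facts, for fixed $d$.

- (3.1) A pointed polyhedron of dimension at most $d$, defined by $O(n)$ inequalities, has $O(n^{\lfloor d/2\rfloor})$ vertices (McMullen [13]).
- (3.2) For $d\ge2$, there are $d$-polytopes with at most $n$ facets that have a planar projection with $\Omega(n^{\lfloor d/2\rfloor})$ vertices (Amenta and Ziegler [3]).

**Proposition 4** *In an $m\times n$ game, $|\Lambda|=O(n^{\lfloor m/2\rfloor})$.*

*Proof* We count the vertices of all the $R_G$. Applying (3.1) to each of them separately would lose a factor $n$. Call $G$ *full* if $\dim G=m-1$.

**Step 1: reduction to full regions.** There are at most $n$ sets $G$ with $\dim G\le m-3$. For each of them, $R_G$ has $O(n^{\lfloor m/2\rfloor-1})$ vertices by (3.1).

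Let $\dim G=m-2$. Then $G$ is the projection of a bounded ridge of the polyhedron $\{(x,h):x\in\Delta,\ h\le b_j(x)\ \forall j\}$, and a ridge lies in exactly two facets. So either $G=G'\cap G''$ with $G',G''$ full, or $G=G'\cap\{x_i=0\}$ with $G'$ full. The set $D_G$ consists of $D_{G'}$, of $D_{G''}$ in the first case, and of the indices $l$ with $X_l=G$.

For an index of the last kind, the face $\{h=a_l(x)\}$ of $R_G$ has dimension at most $m-2$. Each $l$ is of this kind for at most one $G$. So these faces have $O(n^{\lfloor m/2\rfloor})$ vertices in total.

Consider any other vertex of $R_G$. In the first case, it is a vertex of the epigraph of $\max(p_{G'},p_{G''})$ over $G$. In the second case, it is a vertex of $R_{G'}$, and each vertex of $R_{G'}$ arises in this way at most $m$ times.

It thus suffices to count the vertices of the epigraphs of $\max(p_{G'},p_{G''})$ over $G'\cap G''$, where $G',G''$ are full and are either equal or meet in dimension $m-2$.

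**Step 2: a covering.** Keep only the actions $j$ with $X_j$ full. For these, $D_{X_j}=\{l:b_l=b_j\}$. Consider

$$Q_\varepsilon=\{(x,h):x\in\Delta,\ h\le b_j(x)-\varepsilon a_j(x)+\delta_j\ \ \forall j\}.$$

Choose $|\delta_j|\le\varepsilon^2$ generically, so that exactly $m$ constraints are active at each vertex. Let $Z_j^\varepsilon\subset\Delta$ be the projection of the face where constraint $j$ is active.

Triangulate each nonempty $Z_j^\varepsilon\cap Z_l^\varepsilon$ barycentrically, allowing $j=l$, and label its maximal simplices by $(j,l)$. Each vertex of $Q_\varepsilon$ lies in $O(1)$ chains of faces and is active for $O(1)$ pairs $(j,l)$. By (3.1), there are $O(n^{\lfloor m/2\rfloor})$ labelled simplices.

Let $\varepsilon\downarrow0$ along a sequence for which the number of simplices with each label is constant and their vertices converge. Each limit $\sigma$ is the convex hull of at most $m$ points. If its label is $(j,l)$, then

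$$\sigma\subset X_j\cap X_l,\qquad p_{X_j}=a_j\ \text{ and }\ p_{X_l}=a_l\ \text{ on }\sigma.\tag{9}$$

The inclusion follows by passing to the limit. The equalities hold because $a_j\ge a_{j'}-2\varepsilon$ on $Z_j^\varepsilon$ whenever $b_{j'}=b_j$.

We claim that the limits with labels in $D_{G'}\times D_{G''}$ cover $G'\cap G''$. Their union is closed, so it suffices to consider $x\in\operatorname{ri}(G'\cap G'')$. The retained actions that are optimal at $x$ are those of $D_{G'}\cup D_{G''}$. Hence any sufficiently small convex neighbourhood $U$ of $x$ in $\Delta$ is covered by their cells $Z^\varepsilon_j$, for small $\varepsilon$. This proves the claim if $G'=G''$. Otherwise $U$ contains interior points of both regions, and so meets cells of both groups for small $\varepsilon$. Being connected, it meets some $Z_j^\varepsilon\cap Z_l^\varepsilon$ with $(j,l)\in D_{G'}\times D_{G''}$. As $U$ is arbitrarily small, the claim follows.

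By the claim and (9), each vertex left to count is a vertex of the epigraph of $\max(a_j,a_l)$ over some $\sigma$ labelled $(j,l)$. That epigraph has $O(1)$ vertices, and the label determines $(G',G'')$. □

**Theorem 3** *For every fixed $m\ge2$, we have $\kappa(m,n)=\Theta(n^{\lfloor m/2\rfloor})$ as $n\to\infty$.*

*Proof* The upper bound follows from Propositions 1 and 4.

For the lower bound, use (3.2) to choose an $m$-polytope $P$ with at most $n/2$ facets and a planar projection with $L+1=\Omega(n^{\lfloor m/2\rfloor})$ vertices. Small perturbations do not decrease this number. We may thus assume that $P$ is simple and that the projection is injective on its vertices. Each vertex of the projection then has a single preimage in $P$.

Place one of these preimages at the origin, with its facets as coordinate hyperplanes. Then

$$P=\{\xi\ge0:\langle c_j,\xi\rangle\le1,\ j\in J\},$$

with no redundant inequality. Write the projection as $(\ell,t)$, where $\ell$ and $t$ are linear forms and $\ell>0$ on $P\setminus\{0\}$. After rescaling the coordinates, $\ell(\xi)=\sum_i\xi_i$. The projective map $\xi\mapsto(\xi/\ell(\xi),1/\ell(\xi))$, familiar from the theory of bimatrix games, sends $P\setminus\{0\}$ onto the epigraph of

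$$H(x)=\max_{j\in J}\langle c_j,x\rangle,\qquad x\in\Delta,$$

and preserves incidences with facets.

Each of the other $L$ preimages is the only zero on $P$ of a nonnegative function $1-\theta t+\theta'\ell$. Dividing by $\ell$, we obtain numbers $\theta_1<\dots<\theta_L$ and distinct vertices $(x^i,H(x^i))$ of the epigraph such that $x^i$ is the unique minimizer of $H-\theta_it$ on $\Delta$. Choose $\theta_0$ and $T>0$ such that all $\alpha_i=(\theta_i-\theta_0)/T$ lie in $(0,1)$. Put $\tau=T\,(t-\min_\Delta t)\ge0$.

Choose marks $\chi_j\in\{0,1\}$. For each $j\in J$, create two actions with follower cost $-\langle c_j,x\rangle$ and with leader costs

$$\langle c_j,x\rangle-\theta_0t(x)-\tau(x)\qquad\text{and}\qquad\langle c_j,x\rangle-\theta_0t(x)+\chi_j.$$

Repeat actions if necessary to obtain exactly $n$. If $J(x)$ is the set of indices attaining $H(x)$, then

$$u_{\alpha_i}(x)=H(x)-\theta_it(x)+(1-\alpha_i)\max_{j\in J(x)}\chi_j+\text{const}.$$

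If all marks in $J(x^i)$ are $0$, then $\alpha_i\in E$. If both marks occur in $J(x^i)$, then $\alpha_i\notin E$. Indeed, the mark term is positive at $x^i$, and it vanishes when $x^i$ is approached through the relative interior of a facet with mark $0$.

By simplicity, $|J(x^i)|\le m$, and $|J(x^i)|=1$ only if $x^i$ is one of the $m$ vertices of $\Delta$. A given set equals $J(x^i)$ for at most $2^m$ indices $i$, because a vertex is determined by its facets. So for at least $2^{-m}L-1-2m$ indices $i$, the sets $J(x^i)$ and $J(x^{i+1})$ are different and both have at least two elements.

Now draw the marks independently and uniformly. For each such $i$, fix $j$ in the symmetric difference of the two sets. With probability at least $4^{-m}$, $j$ is the only index with mark $1$ in their union. In that event, exactly one of $\alpha_i,\alpha_{i+1}$ belongs to $E$. Some choice of marks therefore gives $\Omega(L)$ such changes, and each component of $E$ accounts for at most two of them. □

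## 4 The Convex Case: Analytic Solvability Sets

We now allow arbitrary compact convex sets. In dimensions one and two, the solvability set is still restricted.

**Proposition 5** *If $B$ is a segment, then $E=[\alpha_0,1]$ for some $\alpha_0\in[0,1]$. If $B\subset\mathbb R^2$, then $E$ is a countable union of compact sets.*

*Proof* Let $A_0$ be the set where $\mathcal M(x)$ is a singleton. On $A_0$, $u_\alpha$ does not depend on $\alpha$. Let $c$ be its infimum there, with $\inf\emptyset=+\infty$.

If $B$ is a segment, then $A\setminus A_0$ is compact and $\mathcal M=B$ on it. If this set is empty, then $E=[0,1]$. Otherwise $u_\alpha$ has a minimum $V_1(\alpha)$ on it, which is continuous and nonincreasing in $\alpha$. Then $E=[0,1]$ if $c$ is attained, and $E=\{V_1\le c\}$ if it is not.

Let $B\subset\mathbb R^2$. The function $V$ is Lipschitz. The indices with a solution in $A_0$ form either the empty set or the closed set $\{V=c\}$. Moreover, $B$ has only countably many faces $e$ that are not points. For each of them, $\{x:\mathcal M(x)=e\}$ is a difference of two closed sets, and $u_\alpha(x)$ is jointly continuous on it. So the indices with a solution in this set form a countable union of compact sets. □

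For dimension three, we fix

$$A=[0,1],\qquad f(x,z)=z_2-2xz_1,\qquad\Phi(x,z)=z_3.\tag{10}$$

Only $B$ varies, in the space $\mathcal K$ of nonempty compact convex subsets of $\mathbb R^3$ with the Hausdorff metric. We write $E(B)$ for the solvability set.

We recall some facts from [10, Sections 14 and 37]. Analytic sets are projections of Borel sets in Polish spaces. Every analytic subset of $[0,1]^2$ is the projection of a $G_\delta$ subset of $[0,1]^2\times[\frac12,1]$. A subset of a Polish space is $\boldsymbol\Pi_2^1$ if it has the form

$$\{\theta:(\theta,\alpha)\in T\ \text{ for all }\alpha\in[0,1)\}\tag{11}$$

with $T$ analytic, and it is $\boldsymbol\Sigma^1_2$ if its complement has this form. The class $\boldsymbol\Sigma^1_2$ contains the analytic sets and their complements, and it is stable under Borel preimages. Some $\boldsymbol\Pi^1_2$ subset of $[0,1]$ is not $\boldsymbol\Sigma^1_2$.

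As in [4], we shall realize a prescribed semicontinuous function as a marginal function. Here it is encoded in the shape of $B$.

**Theorem 4** *Consider the data* (10).

i) *The sets $E(B)$, $B\in\mathcal K$, are exactly the analytic subsets of $[0,1]$ that contain $1$.*

ii) *The set $\mathcal U=\{B\in\mathcal K:E(B)=[0,1]\}$ is $\boldsymbol\Pi_2^1$, and every $\boldsymbol\Pi^1_2$ subset of $[0,1]$ is the preimage of $\mathcal U$ under a Borel map. Hence $\mathcal U$ is not $\boldsymbol\Sigma^1_2$. In contrast, the sets $B$ satisfying* (C) *form a closed subset of $\mathcal K$.*

*Proof* **Upper bounds.** The relation $y\in\mathcal M(x)$ is closed in $(B,x,y)$, and so is the relation that $y$ maximizes $z_3$ on $B$. By compactness, (C) is a closed condition on $B$. For the same reason, $o$ is lower semicontinuous and $p$ is upper semicontinuous in $(B,x)$.

For real $c$, the set

$$\{(B,\alpha,x,y):y\in\mathcal M(x),\ \alpha y_3+(1-\alpha)p(x)<c\}$$

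is the intersection of a closed and an open subset of a $\sigma$-compact metric space. Its projection $\{(B,\alpha):V(\alpha)<c\}$ is therefore $\sigma$-compact. So $V$ is a Borel function of $(B,\alpha)$, and $\{(B,\alpha,x):u_\alpha(x)=V(\alpha)\}$ is a Borel set. It follows that $\{(B,\alpha):\alpha\in E(B)\}$ is analytic. Thus each $E(B)$ is analytic and $\mathcal U$ is $\boldsymbol\Pi_2^1$.

**Construction.** Let $T\subset[0,1]\times[0,1)$ be analytic, and let $\Gamma\subset[0,1]^2\times[\frac12,1]$ be a $G_\delta$ set projecting onto $T$. Write $[0,1]^3\setminus\Gamma=\bigcup_{j\ge1}F_j$ with $F_j$ closed, and put

$$r(\theta,\alpha,s)=s\sum_{j\ge1}2^{-j}\mathbf 1_{F_j}(\theta,\alpha,s)+\mathbf 1_{\{s=0\}}.$$

This function is bounded, nonnegative and upper semicontinuous. It vanishes exactly on $\Gamma$, and $r\le s$ when $s>0$.

Let $(\tau,\sigma):[0,1]\to[0,1]^2$ be a continuous surjection. For $\theta\in[0,1]$, put

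$$Y_\theta=\big\{(x,x^2,h):x\in[0,1],\ \ \tau(x)^2-2\tau(x)\le h\le\tau(x)^2+r(\theta,\tau(x),\sigma(x))\big\},$$

and $B_\theta=\operatorname{conv}Y_\theta$. The multifunction $\theta\mapsto Y_\theta$ has nonempty values and a compact graph, so it is a Borel map into the space of compact sets. Taking convex hulls is continuous. Hence $\theta\mapsto B_\theta\in\mathcal K$ is Borel.

At a point $(x',x'^2,h)$ of $Y_\theta$, the function $f(x,\cdot)$ equals $(x'-x)^2-x^2$. Thus $\mathcal M(x)$ is exactly the vertical segment of $Y_\theta$ above $(x,x^2)$, and

$$u_\alpha(x)=(\tau(x)-\alpha)^2-\alpha^2+(1-\alpha)\,r(\theta,\tau(x),\sigma(x)).$$

Taking $\tau(x)=\alpha$ and $\sigma(x)\downarrow0$ shows that $V(\alpha)=-\alpha^2$. For $\alpha<1$, this value is attained if and only if $(\theta,\alpha,s)\in\Gamma$ for some $s$. Therefore

$$E(B_\theta)=\{\alpha:(\theta,\alpha)\in T\}\cup\{1\}.$$

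Given an analytic set $E_0\subset[0,1]$ containing $1$, the choice $T=[0,1]\times(E_0\setminus\{1\})$ proves i). For general $T$, the preimage of $\mathcal U$ under $\theta\mapsto B_\theta$ is the set (11), which proves ii). □

By Proposition 5, three is the smallest dimension of $B$ in which a bilinear problem can have a non-Borel solvability set.

## 5 Conclusion

The condition of [1] guarantees a solution at every cooperation index. We have shown that, already for bilinear data, it cannot be weakened to a necessary and sufficient condition of comparable complexity. In finite games the condition is testable in polynomial time, and its conclusion has no polynomial certificates unless $\mathrm{NP}=\mathrm{coNP}$. For convex follower sets in $\mathbb R^3$ the condition is closed, and its conclusion is not even $\boldsymbol\Sigma^1_2$. An exact criterion does exist for one index at a time when the follower's actions are listed (Proposition 2).

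The count in Theorem 3 keeps the number of leader strategies fixed. We have not determined its order when the number of follower actions is fixed instead.
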